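# On the Q-Superlinear Convergence of Quasi-Newton Interior-Point Methods over General Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal-dual interior-point methods for nonsymmetric cones commonly replace the Hessian of the barrier by a secant update. We study a feasible predictor-corrector method of this type, for any proper cone and any $\nu$-logarithmically homogeneous self-concordant barrier. Its duality gap converges Q-superlinearly if and only if a Dennis-Moré condition holds in the local norm and the central path is asymptotically straight. With BFGS scalings the gap is halved every $O(\sqrt\nu)$ iterations, and only the condition on the path remains.

We prove this condition for two classes of primal and dual strictly feasible problems. It holds for almost all right-hand sides and objectives whenever the barrier is definable in an o-minimal structure. For products of semidefinite, second-order, exponential and power cones with their standard barriers, it holds whenever a strictly complementary solution exists.

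**Keywords:** Interior-point methods, nonsymmetric cones, BFGS scaling, superlinear convergence, Dennis-Moré characterization, central path.

**Abbreviated Title:** Superlinear convergence over general cones.

**AMS subject classifications:** 90C51, 90C53, 90C25.

## 1 Introduction.

The theorem of Dennis and Moré [6], published in 1974, says that a convergent quasi-Newton iteration is Q-superlinear precisely when its matrices become accurate along its steps. Boggs, Tolle, and Wang [2] found the version for equality constraints in 1982. In 1994 Martinez, Parada, and Tapia [12] found the version for interior-point methods, and identified the two sign-constrained variables $(x,z)$ as the primary ones. Their argument requires a smooth Karush-Kuhn-Tucker system whose Jacobian is nonsingular at the solution.

Secant updates later entered interior-point methods by a second route. When a convex program is written in conic form, all of its nonlinearity lies in the cone, and the matrix to be approximated is the Hessian of a barrier. In 2001 Tunçel [20] proposed scaling matrices that satisfy secant equations in $(x,z)$. Myklebust and Tunçel [14] developed this idea, and Dahl and Andersen [5] made its BFGS form the basis of the exponential-cone algorithm in MOSEK. Clarabel [8] uses the same scaling. Polynomial bounds for such methods appear in [14], in Badenbroek and Dahl [1], and in Zhang, Fu, and Dai [23]. We know of no superlinear convergence theorem for them on nonsymmetric cones. The theory of [12] does not apply, since the barrier Hessian has no limit and the optimality conditions need not be smooth.

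Methods that are both polynomial and superlinear are known for special cones. For linear programming, Ye, Güler, Tapia, and Zhang [22] proved in 1993 that the Mizuno-Todd-Ye method [13] is quadratically convergent. In 1998 Kojima, Shida, and Shindoh [10], Potra and Sheng [18], and Luo, Sturm, and Zhang [11] obtained superlinear convergence for strictly complementary semidefinite programs when the iterates approach the central path tangentially. Our steplength rule borrows their idea of a shrinking neighborhood. The closest earlier work is that of Nesterov and Tunçel [17] in 2016. Under regularity hypotheses at the solution, they treat barriers with the property called negative curvature, which include those of hyperbolicity cones.

Here we obtain a characterization, in the spirit of [12], for a feasible predictor-corrector method over an arbitrary cone. Nonsingularity of the Jacobian is replaced by a property of the central path that we call asymptotic straightness. The duality gap converges Q-superlinearly exactly when this property and a Dennis-Moré condition both hold.

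Our principal result is that straightness is the typical case. Suppose that the barrier is definable in an o-minimal structure, as is any barrier given by a finite formula in powers, exponentials, logarithms and eigenvalues. Then, for every constraint matrix of full rank, the path is asymptotically straight for almost all strictly feasible data. Nothing is assumed about the faces of the cone or the smoothness of its boundary. For the standard cones named in the abstract, we also show that strict complementarity suffices, without uniqueness or nondegeneracy.

The method that we analyze starts near the central path. We make no claim about the Mehrotra-type iterations used in the codes above, and we do not claim a Q-order greater than one.

Section 2 collects the estimates that we need and defines straightness. Section 3 presents the method. Section 4 proves straightness for the two classes of problems. Section 5 contains the characterization and the main convergence theorem.

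## 2 Local norms and the central path.

Let $K\subset\mathbf R^n$ be a closed pointed convex cone with nonempty interior, and let $K^*$ be its dual. We are concerned with the pair of problems

$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{\langle b,y\rangle: A^Ty+z=c,\ z\in K^*\}.$$

Two assumptions are in force throughout.

**A1.** The matrix $A$ has full row rank, and there are feasible points with $x\in\operatorname{int}K$ and $z\in\operatorname{int}K^*$.

**A2.** $F$ is a $C^3$ self-concordant barrier for $K$, and $F(tx)=F(x)-\nu\log t$.

Since $z$ determines $y$, we work with $w=(x,z)$. Let $\mathcal A$ be the affine set of pairs that satisfy the linear equations, and let $\mathcal K=K\times K^*$. Differences of points of $\mathcal A$ lie in $L\times L^\perp$, where $L$ is the null space of $A$. The normalized duality gap is $\mu(w)=\langle x,z\rangle/\nu$.

The conjugate $F_*(z)=\sup_x\{-\langle z,x\rangle-F(x)\}$ satisfies **A2** on $K^*$. We write $\|\cdot\|_x$ and $\|\cdot\|_z$ for the norms defined by $F''(x)$ and $F_*''(z)$, and $\|\cdot\|_x^*$ for the norm dual to $\|\cdot\|_x$. The following facts are standard [15, 16]. They also apply to $F_*$ and, with parameter $2\nu$, to $F(x)+F_*(z)$.

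**B1.** If $r=\|h\|_x<1$, then $x+h\in\operatorname{int}K$,
$$(1-r)\|\cdot\|_x\le\|\cdot\|_{x+h}\le\frac{\|\cdot\|_x}{1-r},\qquad \|F'(x+h)-F'(x)-F''(x)h\|_x^*\le \frac{r^2}{1-r}.$$
For any $h$ with $x+h\in\operatorname{int}K$ we have $\langle F'(x+h)-F'(x),h\rangle\ge \|h\|_x^2/(1+\|h\|_x)$.

**B2.** $F''(x)x=-F'(x)$, $\ \|x\|_x^2=\nu\ge1$, and $\|F'''(x)[h,h]\|_x^*\le2\|h\|_x^2$.

**B3.** If $z=-\mu F'(x)$ with $\mu>0$, then $z\in\operatorname{int}K^*$, $x=-\mu F_*'(z)$, and $\|\cdot\|_z=\|\cdot\|_x^*/\mu$.

**B4.** If $u\in K$, then $\|u\|_x\le-\langle F'(x),u\rangle$.

For $(u,v)\in L\times L^\perp$, orthogonality gives

$$\big(\|v/\mu+F''(x)u\|_x^*\big)^2=\|u\|_x^2+\big(\|v\|_x^*/\mu\big)^2. \tag{2.1}$$

The **central path** $w(\mu)=(x(\mu),z(\mu))$, $\mu>0$, is the unique solution in $\mathcal A$ of $z=-\mu F'(x)$. It is $C^2$, and its normalized gap is $\mu$. We put $\|(u,v)\|_\mu^2=\|u\|_{x(\mu)}^2+\|v\|_{z(\mu)}^2$. Norms without a subscript are Euclidean.

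**Lemma 2.1.** *For $\mu,s>0$, $w\in\mathcal A\cap\mathcal K$ and $h\in\mathbf R^{2n}$,*

$$\|w\|_\mu\le\nu\Big(1+\frac{\mu(w)}{\mu}\Big),\qquad \|h\|_\mu\le\nu\Big(1+\frac s\mu\Big)\|h\|_s. \tag{2.2}$$

*Along the central path,*

$$z'+F''(x)\,\mu x'=z/\mu,\qquad \|\mu w'\|_\mu=\sqrt\nu,\qquad\|\mu^2w''\|_\mu\le4\nu. \tag{2.3}$$

**Proof.** Since $\langle x-x(\mu),z-z(\mu)\rangle=0$, we have

$$\langle z(\mu),x\rangle+\langle x(\mu),z\rangle=\nu\mu+\nu\mu(w). \tag{2.4}$$

The negative gradient of $F+F_*$ at $w(\mu)$ is $(z(\mu),x(\mu))/\mu$. Thus **B4** gives the first bound in (2.2). If $\|h\|_s=1$, then $w(s)\pm h\in\mathcal K$. Applying **B4** and (2.4) to the right side of $2\|h\|_\mu\le\|w(s)+h\|_\mu+\|w(s)-h\|_\mu$ gives the second bound.

Differentiating $z=-\mu F'(x)$ once gives the equation in (2.3). Differentiating again gives
$$\mu z''+F''(x)\,\mu^2x''=-2F''(x)\,\mu x'-F'''(x)[\mu x',\mu x'].$$
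The two norm estimates follow from (2.1), **B2** and **B3**. $\square$

The tangent to the path at $w(\mu)$ reaches gap zero at the point
$$\hat w(\mu)=w(\mu)-\mu w'(\mu).$$
We call the path **asymptotically straight** if

$$\kappa(\mu)=\max_{\mu/2\le s\le\mu}\|\hat w(s)-\hat w(\mu)\|_\mu\ \longrightarrow\ 0\qquad(\mu\to0). \tag{2.5}$$

The idea that curvature in the local norm governs the length of a predictor step goes back to Sonnevend, Stoer, and Zhao [19].

**Lemma 2.2.** *(a) If $\|\hat w(\mu)-w^*\|_\mu\to0$ for some fixed $w^*$, then the path is asymptotically straight.*

*(b) If the path is asymptotically straight, then for every fixed $g\in(0,1)$,*

$$\max_{0\le t\le1-g}\|w((1-t)\mu)-w(\mu)+t\mu w'(\mu)\|_\mu\to0. \tag{2.6}$$

**Proof.** By (2.2), $\|\cdot\|_\mu\le2\nu\|\cdot\|_s$ for $s\le\mu$. This proves (a). For (b), cover $[g\mu,\mu]$ by a fixed number of intervals of ratio two. The same inequality shows that $\|\hat w(s)-\hat w(\mu)\|_\mu\to0$ uniformly for $s\in[g\mu,\mu]$. Since $(w(s)/s)'=-\hat w(s)/s^2$, the vector in (2.6) equals
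$$(1-t)\mu\int_{(1-t)\mu}^{\mu}\frac{\hat w(s)-\hat w(\mu)}{s^2}\,ds .$$
The weights in this integral have total mass $t\le 1$. $\square$

For $w\in\mathcal A$ with $x\in\operatorname{int}K$ and $\mu=\mu(w)>0$, define
$$\delta(w)=\|z/\mu+F'(x)\|_x^*,\qquad |(u,v)|_w^2=\|u\|_x^2+(\|v\|_x^*/\mu)^2 .$$
At other points set $\delta(w)=\infty$. By **B1** and **B3**, $\delta(w)<1$ implies $z\in\operatorname{int}K^*$.

**Lemma 2.3.** *There are absolute constants $\delta_0\in(0,1/4]$ and $C$ with the following property. Let $w\in\mathcal A$ and $\mu=\mu(w)>0$. If one of the numbers $\delta(w)$ and $\|w-w(\mu)\|_\mu$ is at most $\delta_0$, then each is at most $C$ times the other, and the norms $|\cdot|_w$ and $\|\cdot\|_\mu$ agree within a factor two.*

**Proof.** With $r=z/\mu+F'(x)$ and $h=x(\mu)-x$, we have
$$(z-z(\mu))/\mu=r+F'(x+h)-F'(x).$$
The left side is orthogonal to $h$. If $\delta=\delta(w)\le\delta_0$, the last inequality in **B1** therefore gives $\|h\|_x\le\delta/(1-\delta)$. Thus $\|h\|_x\le1/3$ under either hypothesis. All assertions now follow from the displayed identity, **B1** and **B3**. $\square$

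## 3 A primal-dual quasi-Newton method for conic programs.

A **scaling** at $w$ is a symmetric positive definite matrix $T$ that satisfies the secant equation $Tx=z$. Given a centering parameter $\sigma$, it determines a unique direction $\Delta w\in L\times L^\perp$ through

$$\Delta z+T\Delta x=-z-\sigma\mu F'(x),\qquad \mu=\mu(w). \tag{3.1}$$

Taking the inner product with $x$ shows that

$$\mu(w+\alpha\Delta w)=(1-\alpha+\alpha\sigma)\mu. \tag{3.2}$$

Fix $\Lambda\ge1$. We call a scaling **$\Lambda$-accurate** if

$$\|(T/\mu-F''(x))h\|_x^*\le\Lambda\,\delta(w)\|h\|_x\quad\text{for all }h. \tag{3.3}$$

The **BFGS scaling** of [5, 14, 20] is

$$T=H-HS(S^THS)^{-1}S^TH+Y(Y^TS)^{-1}Y^T, \tag{3.4}$$

where $H=\mu F''(x)$, $S=[x,\,-F_*'(z)]$ and $Y=[z,\,-F'(x)]$. It satisfies $TS=Y$. It is symmetric because both off-diagonal entries of $Y^TS$ equal $\nu$.

The second columns of $S$ and $Y$ are omitted when $z$ is parallel to $F'(x)$. They may also be omitted always, which gives a single-secant scaling of the type used in [23]. If $K$ is a product and $F$ is a sum of barriers with parameters $\nu_i$, the formula may be applied to each factor, with $\mu_i=\langle x_i,z_i\rangle/\nu_i$ in place of $\mu$. We use the name BFGS for all these variants. Estimates like the next one underlie the polynomial bounds in [1, 14].

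**Lemma 3.1.** *There is an absolute constant $\Lambda$ such that the BFGS scalings are well defined and $\Lambda$-accurate whenever $\delta(w)$ is below an absolute threshold.*

**Proof.** In this proof all $O$-constants are absolute. Work in one factor, in coordinates where $F''(x)=I$, so that $-F'(x)=x$. Pairing $z/\mu-x$ with $x$ gives $|\mu_i/\mu-1|\le\delta/\sqrt{\nu_i}$. Hence $e=z/\mu_i-x$ is $O(\delta)$, and it is orthogonal to $x$. By **B1** for $F_*$,
$$-\mu_iF_*'(z)=-F_*'(x+e)=x-e+O(\|e\|^2).$$

Formula (3.4) is unchanged when the same invertible column operations are applied to $S$ and $Y$. If $e\ne0$, we may therefore take
$$S=\Big[\frac{x}{\|x\|},\frac{x+\mu_iF_*'(z)}{\|e\|}\Big],\qquad Y=\mu_i\Big[\frac{x+e}{\|x\|},\frac{e}{\|e\|}\Big].$$
Both $S$ and $Y/\mu_i$ equal $Q+O(\delta)$, where $Q=[x/\|x\|,e/\|e\|]$ has orthonormal columns. So $T/\mu_i=I-QQ^T+QQ^T+O(\delta)$, and $T/\mu=I+O(\delta)$. The argument with one column is the same. $\square$

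**Algorithm 1.** Choose $\beta>0$ and set $\gamma=\beta\nu^{-3/2}$. Let $w_0\in\mathcal A$ satisfy $\delta(w_0)\le\beta$. For $k=0,1,\dots$ do

**Step 1.** Choose any scaling $T_k$ at $w_k$. Compute $\Delta w_k$ from (3.1) with $\sigma=0$.

**Step 2.** Set $\alpha_k=\max(\alpha_k^S,\alpha_k^L)$, where $\alpha_k^S=\beta/|\Delta w_k|_{w_k}$ and
$$\alpha_k^L=\sup\{\alpha\in[0,1):\ \delta(w_k+t\Delta w_k)\le\gamma(1-\alpha)\text{ for all }t\in[0,\alpha]\}.$$
The supremum of the empty set is taken to be zero.

**Step 3.** Set $\bar w_k=w_k+\alpha_k\Delta w_k$. If $\alpha_k=1$, stop.

**Step 4.** Choose a $\Lambda$-accurate scaling at $\bar w_k$. Solve (3.1) there with $\sigma=1$, and take the full step to obtain $w_{k+1}$.

Each iteration solves two linear systems. If the algorithm stops, then $\bar w_k$ is an exact solution, and we count this as superlinear convergence. We write $\mu_k=\mu(w_k)$, $\delta_k=\delta(w_k)$, and

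$$\varepsilon_k=\big\|\big(T_k/\mu_k-F''(x_k)\big)\Delta x_k\big\|_{x_k}^* . \tag{3.5}$$

From now on $C$ denotes constants that depend only on $\Lambda$. Terms written $O(\cdot)$ or $o(\cdot)$ may depend on the problem.

**Proposition 3.2.** *If $\beta$ is below a threshold that depends only on $\Lambda$, then Algorithm 1 is well defined, $\delta_k\le\beta$, and $\mu_{k+1}=(1-\alpha_k)\mu_k$. Moreover,*

$$\sqrt\nu/2\le|\Delta w_k|_{w_k}\le\sqrt\nu+\delta_k+\varepsilon_k,\qquad \delta_{k+1}\le C\delta(\bar w_k)^2. \tag{3.6}$$

*The distance $d_k=\|\Delta w_k+\mu_kw'(\mu_k)\|_{\mu_k}$ from the direction to the tangent satisfies*

$$d_k\le C(\varepsilon_k+\sqrt\nu\,\delta_k),\qquad\varepsilon_k\le C(d_k+\sqrt\nu\,\delta_k). \tag{3.7}$$

*If $T_k$ is $\Lambda$-accurate, then $\varepsilon_k\le4\Lambda\sqrt\nu\,\delta_k$ and $\alpha_k\ge\beta/(4\sqrt\nu)$.*

**Proof.** Assume $\delta_k\le\beta$ and drop the index $k$. The predictor equation reads

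$$\Delta z/\mu+F''(x)\Delta x+z/\mu=-(T/\mu-F''(x))\Delta x. \tag{3.8}$$

Together with (2.1), this gives the upper bound on $|\Delta w|_w$. The lower bound follows from
$$\nu=-(\langle z,\Delta x\rangle+\langle x,\Delta z\rangle)/\mu\le2\sqrt\nu\,|\Delta w|_w .$$
In particular $\alpha^S\le2\beta/\sqrt\nu$. If $T$ is $\Lambda$-accurate and $\Lambda\beta\le1/2$, then $\varepsilon\le\Lambda\delta|\Delta w|_w$ and hence $|\Delta w|_w\le4\sqrt\nu$. This proves the last assertion.

Next substitute $-\mu w'(\mu)$ for $\Delta w$ in the left side of (3.8). By (2.3), the result is
$$(z-z(\mu))/\mu-\big(F''(x)-F''(x(\mu))\big)\mu x'(\mu).$$
Its dual norm is at most $C\sqrt\nu\,\delta$, by Lemma 2.3 and **B1**. Subtracting from (3.8) and using (2.1) gives (3.7).

Suppose that $\alpha=\alpha^L<1$. By Lemma 2.3 the segment stays within local distance $C\gamma$ of the path, so the supremum in Step 2 is attained. Thus $\delta(\bar w)\le\gamma(1-\alpha)\le\beta$. If instead $\alpha=\alpha^S$, write
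$$(1-\alpha)\Big(\frac{\bar z}{\mu(\bar w)}+F'(\bar x)\Big)=\Big(\frac z\mu+F'(x)\Big)+\frac{\alpha\Delta z}\mu+\big(F'(\bar x)-F'(x)\big)-\alpha F'(\bar x).$$
Each term on the right has dual norm at most $C\beta$. So $\delta(\bar w)\le C\beta$ in both cases.

Finally, consider a corrector step from a point $w$ with $\delta=\delta(w)\le C\beta$. Equations (2.1), (3.1) and (3.3) give $\|\Delta x\|_x\le\delta+\Lambda\delta\|\Delta x\|_x$, so $\|\Delta x\|_x\le2\delta$. The gap is unchanged by (3.2), and the new residual is
$$-(T/\mu-F''(x))\Delta x+\big[F'(x+\Delta x)-F'(x)-F''(x)\Delta x\big].$$
By **B1** its norm at the new point is at most $C\delta^2$. For small $\beta$ this is at most $\beta$, which completes the induction. $\square$

## 4 Central paths that are asymptotically straight.

We call $F$ **tame** if it is definable in an o-minimal expansion of the real field. By Wilkie's theorem [21], this includes every barrier whose graph can be described with arithmetic operations, inequalities, the exponential function, logical connectives and quantifiers over the reals. The usual barriers for semidefinite, hyperbolicity, power, exponential and relative entropy cones are tame, and so are their conjugates.

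If $F$ is tame, then its derivatives, the central path as a function of $(\mu,b,c)$, and $\kappa$ are all definable. We use two properties of definable objects [7].

**T1.** A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at zero. A definable subset of $(0,1)$ that accumulates at zero contains an interval $(0,s)$.

**T2.** For a definable family of $C^1$ functions of one variable, the number of intervals of monotonicity has a uniform bound $N$. Consequently $\int_I|f'|\le2N\sup_I|f|$ for each member $f$ and each interval $I$ in its domain.

By (2.2) the path is bounded for $\mu\le1$. For tame $F$ it therefore converges to an optimal pair $w^*=(x^*,z^*)$. This use of o-minimality appears in Graña Drummond and Peterzil [9].

Straightness is measured in a norm that blows up as $\mu\to0$. Our first result deduces it from a Euclidean estimate. The proof uses a basis of maximal determinant, a device due to Auerbach.

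**Proposition 4.1.** *Let $F$ be tame, and suppose that $\|w(\mu)-w^*\|=O(\mu^{1-\eta})$ for every $\eta>0$. Then $\|\hat w(\mu)-w^*\|_\mu\to0$, and the path is asymptotically straight.*

**Proof.** Let $u(s)=(w(s)-w^*)/s$, so that $\hat w(s)-w^*=-s^2u'(s)$. For $s\le t$, (2.2) gives

$$s\|u(t)\|_s\le2\nu t\|u(t)\|_t=2\nu\|w(t)-w^*\|_t\le6\nu^2. \tag{4.1}$$

Let $V$ be the span of $\{u(t):0<t\le1\}$, and let $p=\dim V$. Taking determinants in $V$, define
$$D(\mu)=\max\{|\det(u(t_1),\dots,u(t_p))|:\ t_1,\dots,t_p\in[\mu,1]\}.$$
Then $D(\mu)>0$ for small $\mu$, and $D(\mu)=O(\mu^{-\eta})$ for every $\eta>0$.

Fix $M>1$. There are arbitrarily small $\mu$ with $D(\mu/M)\le2D(\mu)$, since otherwise $D$ would grow at least like a fixed power of $1/\mu$. Take such a $\mu$, and take $t_1,\dots,t_p$ attaining $D(\mu)$. Write
$$u(s)=\sum_{i=1}^pf_i(s)u(t_i).$$
Cramer's rule gives $|f_i(s)|\le2$ on $[\mu/M,\mu]$.

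Each $f_i$ belongs to the definable family $s\mapsto\langle a,u(s)\rangle$, $a\in\mathbf R^{2n}$. Hence **T2** gives
$$\int_{\mu/M}^\mu\sum_i|f_i'(s)|\,ds\le4Np,$$
with $N$ independent of $M$ and $\mu$. So some $s\in[\mu/M,\mu]$ satisfies $s\sum_i|f_i'(s)|\le4Np/\log M$. Since $s\le t_i$ for all $i$, (4.1) yields
$$\|\hat w(s)-w^*\|_s\le\sum_is|f_i'(s)|\cdot s\|u(t_i)\|_s\le\frac{24Np\,\nu^2}{\log M}.$$

As $M$ is arbitrary, the lower limit of the left side at $s=0$ is zero. By **T1** its limit is zero, and Lemma 2.2(a) applies. $\square$

Bolte, Daniilidis, and Lewis [3] showed that a generic linear objective over a compact semialgebraic convex set has a well-behaved minimizer. We need a generic statement about the whole path, which depends on the barrier as well as on the set. The data that satisfy **A1** form the open set $\mathcal B\times\mathcal C$, where $\mathcal B=A(\operatorname{int}K)$ and $\mathcal C=\operatorname{int}K^*+\operatorname{range}A^T$.

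**Theorem 4.2.** *Let $F$ be tame and let $A$ have full row rank. For Lebesgue almost every $(b,c)\in\mathcal B\times\mathcal C$,*

$$\|w(\mu)-w^*\|=O(\mu\log(1/\mu)), \tag{4.2}$$

*and the central path is asymptotically straight.*

**Proof.** Fix $b\in\mathcal B$ and a compact box $Q\subset\mathcal C$. Define
$$v_\mu(c)=\min\{\langle c,x\rangle+\mu F(x):Ax=b\}.$$
This function is definable and $C^1$ in $(\mu,c)$, with $\nabla_cv_\mu=x(\mu;c)$ and $\partial_\mu v_\mu=F(x(\mu;c))$.

By **B2** and (2.3), $|\frac{d}{d\mu}F(x(\mu;c))|\le\nu/\mu$. Also $F(x(1;c))$ is bounded on $Q$. Integrating twice gives a constant $M_1$ such that
$$|v_\mu(c)-v_s(c)|\le M_1\,\mu\log(1/\mu)\qquad(c\in Q,\ 0<s<\mu\le1/2).$$

The restrictions of $v_\mu-v_s$ to segments of $Q$ parallel to the coordinate axes form a definable family. Apply **T2** on each segment, integrate over the remaining coordinates, and sum over the axes. We obtain
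$$\int_Q\|x(\mu;c)-x(s;c)\|\,dc\le M_2\,\mu\log(1/\mu),$$
with $M_2$ independent of $s$ and $\mu$. Now let $s\to0$ and then $\mu\to0$, using Fatou's lemma each time:
$$\int_Q\ \lim_{\mu\to0}\frac{\|x(\mu;c)-x^*(c)\|}{\mu\log(1/\mu)}\,dc\le M_2.$$
The limit exists in $[0,\infty]$ by **T1**, and it must be finite almost everywhere. Thus, for each $b$, the primal half of (4.2) holds for almost every $c\in\mathcal C$.

Next fix $c$, and apply the same argument to
$$b\mapsto\max_y\{\langle b,y\rangle-\mu F_*(c-A^Ty)\}.$$
Its gradient is $y(\mu;b)$ and its $\mu$-derivative is $-F_*(z(\mu;b))$. Since $z=c-A^Ty$, the dual half of (4.2) holds for almost every $b\in\mathcal B$.

The two exceptional sets of pairs $(b,c)$ are definable, hence measurable. They are null by Fubini's theorem, and Proposition 4.1 completes the proof. $\square$

Data that come from a model need not be generic, so we also give a criterion for individual problems. The **standard cones and barriers** are:

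- the semidefinite cone, including $\mathbf R_+$, with $-\log\det X$;
- the second-order cone $\{x_0\ge\|\bar x\|\}$, with $-\log(x_0^2-\|\bar x\|^2)$;
- the exponential cone $\operatorname{cl}\{x_2>0,\ x_1\ge x_2e^{x_3/x_2}\}$, with
$$-\log(x_2\log(x_1/x_2)-x_3)-\log x_1-\log x_2;$$
- the power cones $\{x_1,x_2\ge0,\ x_1^ax_2^{1-a}\ge|x_3|\}$, $0<a<1$, with
$$-\log(x_1^{2a}x_2^{2-2a}-x_3^2)-(1-a)\log x_1-a\log x_2 .$$

The last two barriers satisfy **A2** with $\nu=3$; see Chares [4]. An optimal pair $w^\circ$ is **strictly complementary** if $x^\circ$ lies in the relative interior of $K\cap(z^\circ)^\perp$ and $z^\circ$ lies in the relative interior of $K^*\cap(x^\circ)^\perp$.

**Theorem 4.3.** *Let $K$ be a product of standard cones and let $F$ be the sum of their standard barriers. If **A1** holds and a strictly complementary optimal pair exists, then the central path is asymptotically straight.*

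**Proof.** The barrier is tame, so the limit $w^*$ exists. By (2.2), $\|w^\circ\|_\mu\le\nu$. Hence $w(\mu)-w^\circ/\nu\in\mathcal K$, and so $w^*-w^\circ/\nu\in\mathcal K$. It follows that $x^*$ and $z^*$ lie in the relative interiors of the same faces as $x^\circ$ and $z^\circ$. Thus $w^*$ is strictly complementary in every factor.

Write $(x,z)=w(\mu)$. By (2.1) and (2.3),
$$\|\hat w(\mu)-w^*\|_\mu=\|m\|_x^*,\qquad m=F''(x)(x-x^*)-z^*/\mu.$$
For the $i$-th factor put
$$E_i=\big(\langle x_i,z_i^*\rangle+\langle z_i,x_i^*\rangle\big)/\mu-\nu_i .$$
Then $\sum_iE_i=0$ by (2.4). Expanding the square and using $\langle x_i^*,z_i^*\rangle=0$ gives

$$(\|m_i\|_{x_i}^*)^2=\|x_i^*\|_{x_i}^2+\|z_i^*\|_{z_i}^2-\nu_i-2E_i. \tag{4.3}$$

We shall prove for each factor that

$$\liminf_{\mu\to0}E_i\ge0,\qquad\text{and}\qquad E_i\to0\ \Longrightarrow\ \|m_i\|_{x_i}^*\to0. \tag{4.4}$$

Since the $E_i$ sum to zero, they then all tend to zero, and Lemma 2.2(a) gives the theorem. In the five cases below we drop the index of the factor except on $\nu_i$, and subscripts denote coordinates.

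*Case 1: $z^*=0$ or $x^*=0$.* If $z^*=0$, then $x^*$ is interior. By continuity, $E=-\langle F'(x),x^*\rangle-\nu_i\to0$ and $\|x^*\|_x^2\to\nu_i$, so (4.3) applies. The case $x^*=0$ is symmetric. From now on both are nonzero.

*Case 2: a semidefinite factor.* After a congruence, $X^*=\operatorname{diag}(I,0)$ and $Z^*=\operatorname{diag}(0,I)$. Let $D=\operatorname{diag}(I,\sqrt\mu I)$, $P=D^{-1}XD^{-1}$ and $R=DZD/\mu=P^{-1}$. Then $P_{11}\to I$, $R_{22}\to I$, and
$$E=\operatorname{tr}P_{22}+\operatorname{tr}R_{11}-\nu_i .$$
The Schur complement formulas give $R_{11}\succeq P_{11}^{-1}$ and $P_{22}=R_{22}^{-1}+P_{21}P_{11}^{-1}P_{12}$. Hence $E\ge\operatorname{tr}(P_{21}P_{11}^{-1}P_{12})-o(1)$. If $E\to0$, then $P\to I$, and
$$\|X^*\|_X^2+\|Z^*\|_Z^2=\operatorname{tr}R_{11}^2+\operatorname{tr}P_{22}^2\to\nu_i .$$

*Case 3: a second-order factor, or an exponential or power factor with $x_1^*,x_2^*>0$.* Near $x^*$ we have $F=-\log\phi+G$, with $G$ smooth and with $\phi$ equal to
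$$x_0-\|\bar x\|,\qquad x_2\log(x_1/x_2)-x_3,\qquad\text{or}\qquad x_1^ax_2^{1-a}-|x_3| .$$
In each case $\phi$ is smooth near $x^*$, concave, and homogeneous of degree one, with $\phi(x^*)=0$ and $\phi'(x^*)\ne0$. Direct differentiation shows that $\phi'(x^*)\phi'(x^*)^T-\phi''(x^*)$ is positive semidefinite with null space spanned by $x^*$.

We have $z/\mu=\phi'(x)/\phi-G'(x)$, where $\phi=\phi(x)$. Since $z\to z^*\neq0$, the ratio $\mu/\phi$ has a positive limit. Therefore $z^*/\mu=\rho\,\phi'(x^*)/\phi$ with $\rho\to1$. By concavity and Euler's identity, the numbers
$$q_1=\langle\phi'(x),x^*\rangle/\phi,\qquad q_2=\langle\phi'(x^*),x\rangle/\phi-1$$
are nonnegative. Since $\langle G'(x),x\rangle=1-\nu_i$, we obtain $E=q_1+\rho q_2+o(1)$. This proves the first half of (4.4).

Suppose that $E\to0$, so that $q_1,q_2\to0$. Write $x=\tau x^*+h$ with $h\perp x^*$; then $\tau\to1$ and $h\to0$. Taylor's formula at $\tau x^*$ gives
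$$\langle\phi'(x^*),h\rangle=(1+q_2)\phi,\qquad-\phi''(x^*)[h,h]=2q_2\phi+o(\|h\|^2).$$
The statement about the null space now implies $\|h\|^2=o(\phi)$.

We also have $\langle\phi'(x),h\rangle=(1-\tau q_1)\phi$ and $\phi''(x)h=\phi'(x)-\phi'(x^*)+O(\|h\|^2)$. Inserting these in $F''=\phi'\phi'^T/\phi^2-\phi''/\phi+G''$ gives
$$F''(x)h=-\tau q_1\,\phi'(x)/\phi+\phi'(x^*)/\phi+o(1),$$
with a remainder that is small in the Euclidean norm. Consequently
$$m=-\tau q_1\Big(\frac z\mu+G'(x)\Big)+\Big(\frac1\rho-1\Big)\frac{z^*}\mu+(\tau-1)F''(x)x^*+o(1).$$
By (2.2), the vectors $z/\mu$, $z^*/\mu$ and $F''(x)x^*$ are bounded in $\|\cdot\|_x^*$. Comparing with the norm at $\mu=1$ in (2.2) also shows that $\|\cdot\|_x^*=O(\|\cdot\|)$. Hence $\|m\|_x^*\to0$.

*Case 4: a power factor with $x_1^*x_2^*=0$.* By symmetry we may assume $x^*=(x_1^*,0,0)$. Complementarity then forces $z^*=(0,z_2^*,0)$. The matrix $D=\operatorname{diag}(x_1,x_2,x_1^ax_2^{1-a})$ preserves the cone and changes $F$ by a constant. Write $x=D(1,1,t)$. Then
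$$\frac{x_1z_1}\mu=\frac{2a}{1-t^2}+1-a,\qquad\frac{x_2z_2}\mu=\frac{2-2a}{1-t^2}+a .$$
Since $x_1^*/x_1\to1$ and $z_2^*/z_2\to1$, we get $E+3=(1+o(1))\big(1+2/(1-t^2)\big)$. So $\liminf E\ge0$, and $E\to0$ forces $t\to0$. In that event
$$DF''(x)D\to\operatorname{diag}(1+a,2-a,2),\quad D^{-1}x^*\to(1,0,0),\quad Dz^*/\mu\to(0,2-a,0).$$
Thus $\|x^*\|_x^2+\|z^*\|_z^2\to3$.

*Case 5: an exponential factor with $x_2^*=0$.* Here $x_1^*\ge0\ge x_3^*$. The dual cone consists of the points with $z_3<0$ and $z_1\ge-z_3e^{z_2/z_3-1}$, together with the points with $z_3=0$ and $z_1,z_2\ge0$. Strict complementarity therefore means that $x_3^*<0$, $z_3^*=0$, $z_2^*>0$, and exactly one of $x_1^*$, $z_1^*$ is positive. Let $\iota=1$ if $x_1^*>0$, and $\iota=0$ otherwise.

With $\phi=x_2\log(x_1/x_2)-x_3$ and $D=\operatorname{diag}(x_1,x_2,\phi)$,
$$\frac{Dz}\mu=\Big(1+\frac{x_2}\phi,\ 1+\frac{x_2(\log(x_1/x_2)-1)}\phi,\ -1\Big).$$
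In particular $x_1\ge\mu/z_1$, while $x_2\le\nu\mu/z_2^*$ by (2.4). Hence $x_2\log(x_1/x_2)\to0$ and $\phi\to-x_3^*>0$. Since $D\phi''(x)D=O(x_2)$, we find $DF''(x)D\to I$. Moreover $D^{-1}x$ and $Dz/\mu$ both tend to $(1,1,-1)$, and
$$D^{-1}x^*\to(\iota,0,-1),\qquad Dz^*/\mu\to(1-\iota,1,0).$$
Therefore $E\to0$ and $\|x^*\|_x^2+\|z^*\|_z^2\to3$. This establishes (4.4) in every case. $\square$

Tameness cannot be omitted from Theorem 4.2.

**Example 4.4.** On $\mathbf R_+^2$ let
$$F(x)=-2\log x_1-2\log x_2+a\sin\log(x_1/x_2).$$
The first two terms satisfy the self-concordance inequality with $\sqrt2$ in place of $2$. The $j$-th derivative of the sine term along $h$ is $O((|h_1|/x_1+|h_2|/x_2)^j)$. So **A2** holds for small $a>0$.

Take the constraint $x_1+x_2=b$ with $b>0$, and let $c_2>c_1$. Along the path,
$$(c_2-c_1)\,x_2(\mu)/\mu=2+a\cos\log(x_1/x_2)+o(1).$$
If the path were asymptotically straight, (2.6) would give $x_2(g\mu)=gx_2(\mu)+(1-g)\hat x_2(\mu)+o(\mu)$ for every fixed $g$. Since $x_2(\mu)=O(\mu)$ and $g$ can be arbitrarily small, $\hat x_2(\mu)=o(\mu)$. Thus $x_2(g\mu)/x_2(\mu)\to g$.

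Replacing $\mu$ by $e^{-\pi}\mu$ would then preserve the left side of the display and reverse the sign of the cosine, up to $o(1)$. The cosine would tend to zero, which is impossible because its argument tends continuously to infinity. By a symmetric argument for $c_1>c_2$, straightness fails whenever $c_1\neq c_2$.

## 5 Characterization of Q-superlinear convergence.

We now combine the estimates of Section 3 with the results on the path. The predictor scalings in the first theorem are arbitrary, and no bound on them is assumed.

**Theorem 5.1.** *For each $\Lambda\ge1$ there is a $\beta_0>0$, independent of the cone, the barrier and the data, with the following property. Assume **A1** and **A2**, and let Algorithm 1 with $\beta\le\beta_0$ generate an infinite sequence. Then $\mu_k\to0$ Q-superlinearly if and only if both of the following hold:*

(i) *the central path is asymptotically straight;*

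(ii) *the scalings satisfy the Dennis-Moré condition*

$$\frac{\big\|\big(T_k-\mu_kF''(x_k)\big)\Delta x_k\big\|_{x_k}^*}{\mu_k\|\Delta x_k\|_{x_k}+\|\Delta z_k\|_{x_k}^*}\to0. \tag{5.1}$$

*If every $T_k$ is $\Lambda$-accurate, then* (i) *implies* (ii).

**Proof.** By (3.6), condition (5.1) is equivalent to $\varepsilon_k\to0$.

*Necessity.* Let $g_k=\mu_{k+1}/\mu_k\to0$. Since $\alpha_k^S\le2\beta$, eventually $\alpha_k=\alpha_k^L$, and in particular $\delta_k\le\gamma g_k$. On $I_k=[\mu_{k+1},\mu_k]$ define
$$f_k(\mu)=w(\mu)-w_k-(1-\mu/\mu_k)\Delta w_k .$$
Step 2 and Lemma 2.3 give $\|f_k(\mu)\|_\mu=O(g_k)$ on $I_k$. By (2.3), $\|\mu^2f_k''(\mu)\|_\mu\le4\nu$.

Let $\theta=\sqrt{g_k}$. For large $k$ and any $\mu\in I_k$, at least one of the points $(1\pm\theta)\mu$ lies in $I_k$. Taylor's formula between $\mu$ and that point, with (2.2) to compare the norms, gives $\theta\|\mu f_k'(\mu)\|_\mu=O(g_k+\theta^2)$. Hence
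$$\|\mu f_k'(\mu)\|_\mu=O(\sqrt{g_k})\quad\text{uniformly on }I_k .$$
At $\mu=\mu_k$ this says that $d_k\to0$. So $\varepsilon_k\to0$ by (3.7), which is (ii).

Furthermore, on $I_k$,
$$\|\hat w(\mu)-(w_k+\Delta w_k)\|_\mu=\|f_k(\mu)-\mu f_k'(\mu)\|_\mu=O(\sqrt{g_k}).$$
For small $\mu$, the interval $[\mu/2,\mu]$ is covered by two consecutive intervals $I_k$. Using their common endpoint when necessary, and (2.2) again, we obtain $\kappa(\mu)\to0$. This is (i).

*Sufficiency.* We assume (i) and

$$\varepsilon_k\le4\Lambda\sqrt\nu\,\delta_k+o(1). \tag{5.2}$$

Condition (5.2) follows from (ii). By Proposition 3.2 it also holds when the $T_k$ are $\Lambda$-accurate. By (3.6) the steps $\alpha_k^S$ are bounded away from zero, so $\mu_k\to0$.

Fix $g\in(0,1)$. Lemma 2.3, (3.7) and (2.6) give, uniformly for $0\le t\le1-g$,

$$\|w_k+t\Delta w_k-w((1-t)\mu_k)\|_{\mu_k}\le C(1+t\sqrt\nu)\,\delta_k+o(1). \tag{5.3}$$

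Let $\bar\delta=\limsup\delta_k\le\beta$. We apply (5.3) first to the long step and then to the short step.

Passing to the norm at $(1-t)\mu_k$ costs a factor of at most $2\nu/g$, by (2.2). Lemma 2.3 therefore provides a constant $C_1$, depending only on $\Lambda$, such that $C_1\nu^{3/2}\bar\delta/g<\gamma g$ implies $\alpha_k^L\ge1-g$ for all large $k$. Consequently

$$\limsup\,(1-\alpha_k^L)^2\le C_1\nu^{3/2}\bar\delta/\gamma . \tag{5.4}$$

This inequality is trivial if its right side is at least one.

For $t=\alpha_k^S$ we have $t\sqrt\nu\le2\beta$. By (2.3) and (2.6), $\|w((1-t)\mu_k)-w(\mu_k)\|_{\mu_k}\le2\beta+o(1)$. So, by **B1**, the norms at these two central points eventually agree within a factor two. Then (5.3) and Lemma 2.3 give
$$\delta(w_k+\alpha_k^S\Delta w_k)\le C\delta_k+o(1).$$

Whichever step is taken, $\delta(\bar w_k)\le\max\{\gamma(1-\alpha_k^L),\,C\delta_k+o(1)\}$. Combining this with (3.6), (5.4) and $\gamma\nu^{3/2}=\beta$, we find
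$$\bar\delta\le C\max\{\gamma\nu^{3/2}\bar\delta,\ \bar\delta^2\}\le C\beta\,\bar\delta .$$
Choose $\beta_0$ so that $C\beta_0<1$. Then $\bar\delta=0$, and (5.4) gives $\alpha_k\to1$. This is Q-superlinear convergence of $\mu_k$. Finally (5.2) gives $\varepsilon_k\to0$, which proves the last assertion. $\square$

We can now state the main result.

**Theorem 5.2.** *Assume **A1** and **A2**. Run Algorithm 1 with BFGS scalings in Steps 1 and 4, and with $\beta$ at most a suitable absolute constant. Then*
$$\mu_{k+1}\le\Big(1-\frac{\beta}{4\sqrt\nu}\Big)\mu_k\quad\text{for all }k,$$
*and $\mu_k\to0$ Q-superlinearly if and only if the central path is asymptotically straight. In particular, the convergence is Q-superlinear from every starting point with $\delta(w_0)\le\beta$ in each of the following cases.*

(a) *$F$ is tame, and $(b,c)$ lies outside a null set that depends only on $F$ and $A$. In this case $(x_k,z_k)$ also converges R-superlinearly.*

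(b) *$K$ is a product of semidefinite, second-order, exponential and power cones with their standard barriers, and a strictly complementary optimal pair exists.*

**Proof.** The linear bound follows from Lemma 3.1 and Proposition 3.2. If the algorithm stops, the remainder of the central path is a line segment, so it is asymptotically straight. Otherwise the equivalence is Theorem 5.1. Theorems 4.2 and 4.3 give straightness in cases (a) and (b).

It remains to consider the iterates in case (a). For fixed $b$, the optimal value $v_0(c)$ is concave on $\mathcal C$. By Alexandrov's theorem it has a second-order expansion at almost every $c$. At such a point, with $x^\circ=\nabla v_0(c)$ and $h$ small,
$$v_0(c)+\langle h,x^\circ\rangle-O(\|h\|^2)\le v_0(c+h)\le\langle c+h,x_k\rangle\le v_0(c)+\nu\mu_k+\langle h,x_k\rangle .$$
Taking $h$ of length $\sqrt{\mu_k}$ in the direction of $x^\circ-x_k$ gives $\|x_k-x^\circ\|=O(\sqrt{\mu_k})$. The optimal value is convex in $b$, and the same argument gives the corresponding bound for $y_k$, hence for $z_k$. We add the exceptional data, which form a null set, to the null set of Theorem 4.2. $\square$

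The exact search in Step 2 is needed only for the necessity half of Theorem 5.1. One may instead test $\alpha=\frac12,\frac34,\frac78,\dots$ and keep the last value before $\delta(w_k+\alpha\Delta w_k)\le\gamma(1-\alpha)$ first fails, or zero if it fails at once. The resulting step has $1-\alpha\le2(1-\alpha_k^L)$, so the proof of sufficiency changes only in its constants.

Our last result shows that, for tame barriers, the need for straightness does not come from our steplength rule.

**Proposition 5.3.** *Assume **A1** and **A2**, with $F$ tame. Let $w_k$ be any strictly feasible points with $\mu_k\to0$ and $\delta_k\to0$. Let $\Delta w_k$ solve (3.1) with $\sigma=0$ and with scalings that satisfy (5.1). If $w_k+\alpha_k\Delta w_k\in\mathcal K$ for some steplengths $\alpha_k\to1$, then the central path is asymptotically straight.*

**Proof.** The bounds on $|\Delta w_k|_{w_k}$ and $d_k$ in Proposition 3.2 used only the smallness of $\delta_k$. Hence
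$$w_k+\alpha_k\Delta w_k=w(\mu_k)-\alpha_k\mu_kw'(\mu_k)+e_k,\qquad\|e_k\|_{\mu_k}\to0 .$$
Fix an integer $j\ge1$, and set $\eta=2^{-j}$ and $p(s)=w(s)-(1-\eta)sw'(s)$. With $\lambda_k=(1-\eta)/\alpha_k$,
$$p(\mu_k)=\lambda_k(w_k+\alpha_k\Delta w_k)+(1-\lambda_k)\Big(w(\mu_k)-\frac{\lambda_k}{1-\lambda_k}e_k\Big).$$
For large $k$ this point lies in $\mathcal K$, by **B1** and convexity. By **T1**, $p(s)\in\mathcal K$ for all small $s$.

The normalized gap of $p(s)$ is $\eta s$. Thus, for small $\mu$ and $s\in[\eta\mu,\mu]$, (2.2) gives $\|p(s)\|_{\eta\mu}\le2\nu$. Apply **T2** to the coordinates of $p$ in an orthonormal basis for this norm. The variation of $p$ on $[\eta\mu,\mu]$, measured in that norm, is then bounded independently of $j$ and $\mu$.

The interval $[\eta\mu,\mu]$ consists of $j$ intervals of the form $[s/2,s]$, and on one of them the variation is $O(1/j)$. Since $\hat w(s)=p(s)-\eta sw'(s)$, (2.2) and (2.3) give $\kappa(s)=O(1/j+2^{-j})$ for that interval, with a constant independent of $j$ and $\mu$. Hence $\liminf_{s\to0}\kappa(s)=0$, and **T1** gives $\kappa(s)\to0$. $\square$

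## References

[1] R. Badenbroek and J. Dahl, *An algorithm for nonsymmetric conic optimization inspired by MOSEK*, Optim. Methods Softw., 37 (2022), pp. 1027-1064.

[2] P. T. Boggs, J. W. Tolle, and P. Wang, *On the local convergence of quasi-Newton methods for constrained optimization*, SIAM J. Control Optim., 20 (1982), pp. 161-171.

[3] J. Bolte, A. Daniilidis, and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res., 36 (2011), pp. 55-70.

[4] R. Chares, *Cones and Interior-Point Algorithms for Structured Convex Optimization Involving Powers and Exponentials*, Ph.D. thesis, Université catholique de Louvain, 2009.

[5] J. Dahl and E. D. Andersen, *A primal-dual interior-point algorithm for nonsymmetric exponential-cone optimization*, Math. Programming, 194 (2022), pp. 341-370.

[6] J. E. Dennis, Jr. and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549-560.

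[7] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497-540.

[8] P. J. Goulart and Y. Chen, *Clarabel: An interior-point solver for conic programs with quadratic objectives*, arXiv:2405.12762, 2024.

[9] L. M. Graña Drummond and Y. Peterzil, *The central path in smooth convex semidefinite programs*, Optimization, 51 (2002), pp. 207-233.

[10] M. Kojima, M. Shida, and S. Shindoh, *Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs*, Math. Programming, 80 (1998), pp. 129-160.

[11] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59-81.

[12] H. J. Martinez, Z. Parada, and R. A. Tapia, *On the characterization of Q-superlinear convergence of quasi-Newton interior-point methods for nonlinear programming*, Technical Report, Department of Computational and Applied Mathematics, Rice University, 1994.

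[13] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964-981.

[14] T. Myklebust and L. Tunçel, *Interior-point algorithms for convex optimization based on primal-dual metrics*, arXiv:1411.2129, 2014.

[15] Yu. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[16] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[17] Yu. Nesterov and L. Tunçel, *Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems*, SIAM J. Optim., 26 (2016), pp. 139-170.

[18] F. A. Potra and R. Sheng, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 1007-1028.

[19] G. Sonnevend, J. Stoer, and G. Zhao, *On the complexity of following the central path of linear programs by linear extrapolation II*, Math. Programming, 52 (1991), pp. 527-553.

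[20] L. Tunçel, *Generalization of primal-dual interior-point methods to convex optimization problems in conic form*, Found. Comput. Math., 1 (2001), pp. 229-254.

[21] A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc., 9 (1996), pp. 1051-1094.

[22] Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang, *A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming*, Math. Programming, 59 (1993), pp. 151-162.

[23] R.-J. Zhang, W. Fu, and Y.-H. Dai, *A primal-dual interior-point method for nonsymmetric conic optimization with conjugate-free scaling*, arXiv:2608.09206, 2026.
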